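# Lotteries for Robust Appointment Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust appointment scheduling, processing times lie in known intervals, idle time is charged at a common rate, and delays are charged at job-specific rates. The best slots for a fixed job order have a closed form, but finding the best order is NP-hard. We ask what can be gained by drawing the schedule at random, when the processing times do not depend on the draw and the objective is the worst-case expected cost. We give a closed-form optimal solution for every distribution of orders. We then show that one sort and one biased coin per job yield a lottery that is strictly cheaper than the optimal deterministic schedule, on every instance with at least two jobs of uncertain length. The optimal deterministic cost is at most 4/3 times that of an optimal lottery, and the worst ratio tends to 1.1957… as the delay rates become small relative to the idle rate. Computing an optimal lottery is NP-hard, admits an FPTAS, and has an explicit solution when all delay rates are equal.

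**Keywords and phrases** Robust Optimization, Appointment Scheduling, Randomized Strategies, Approximation Algorithms

## 1 Introduction

A hospital that plans a day of surgeries must choose their order and reserve a time slot for each. Long slots leave the operating room idle, while short slots create delays that propagate through the day. Mittal, Schulz and Stiller [13] proposed to describe each processing time by an interval and to minimize the worst-case cost. Their solution comes with a description of the bad days: the jobs run short up to some point in the schedule, and long from then on.

This description refers to positions in the schedule. The length of a surgery, however, is often a property of the patient that remains the same wherever the patient is placed. If the hospital draws the order at random, the durations cannot be tailored to it. Does this help, and by how much?

Consider two jobs whose intervals have length 1, with all cost rates equal to 1. The best deterministic schedule has worst-case cost 7/6. Now let a fair coin decide which job goes first. Give that job its maximum duration, and give the other job its minimum duration. The expected cost is 1 in every scenario.

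We study such *lotteries* in the model of [13]. The scenario may depend on the lottery, but not on its outcome. All guarantees concern the expectation over the draw; an individual outcome can have a larger worst-case cost than the best deterministic schedule. Our contributions are the following.

**A Closed Form for Random Orders.** For any distribution of orders, we determine optimal slots and their cost. Each job receives either its minimum or its maximum duration, according to a threshold rule. For a fixed order, randomization gains nothing.

**A Simple Lottery That Beats Every Order.** We sort the jobs by a ratio and toss one coin for each, with biases given by a one-line recursion. If at least two jobs have uncertain length, this lottery costs strictly less than every deterministic schedule. It thus improves, in expectation, on an optimum that is NP-hard to compute.

**The Value of Randomization.** No lottery saves more than 25% of the optimal deterministic cost. In the limit of small delay rates, the largest possible saving is about 16.4%, and the simple lottery is asymptotically optimal.

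**Optimal Lotteries.** We reformulate the problem exactly in terms of single-machine scheduling with rejection, and obtain an FPTAS. We also prove NP-hardness and solve the case of equal delay rates explicitly.

### Related Work

Mittal et al. [13] reduce the deterministic ordering problem to single-machine scheduling with a concave cost function. This gives a 1.137-approximation via [6], and approximation schemes via [12, 16]. Schulz and Udwani [15] obtain the factor 1.0604 with their Customized-Smith rule, whose sorting index we borrow. Gmeiner and Schulz [4] relate the problem to airplane refueling and block stacking, and Harks [5] proves it NP-complete. All of this work concerns deterministic schedules, whose guarantees also hold against an adversary who knows the final order.

Our upper bounds use the charging argument of [13, Lemma 3]. Our schedules also have the two-part shape of the $(2+\epsilon)$-approximation given there: an arbitrarily ordered set of jobs, followed by a carefully ordered one. For lotteries, this shape loses nothing. Our lower bound uses dual multipliers of the kind employed by Mak, Rong and Zhang [10] for appointment scheduling with known moments and supports.

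Randomized solutions have been studied for other robust problems by Mastin, Jaillet and Chin [11], Kawase and Sumita [8], and Delage and Saif [2], among others. Constructing a distribution from an approximate separation oracle is a standard technique [1, 7]. We are not aware of earlier work on lotteries in the model of [13].

## 2 Appointment Schedules and Lotteries

An instance consists of jobs $1,\dots,n$ and an underage rate $u>0$. Job $i$ has an overage rate $o_i>0$ and an interval $[\underline p_i,\overline p_i]$ of non-negative processing times. We assume $\Delta_i:=\overline p_i-\underline p_i>0$ throughout. A *scenario* $P$ specifies a value $p_i$ in each interval.

A *schedule* $(\pi,a)$ consists of an order $\pi$ and slot lengths $a_i\ge0$. The slots are placed consecutively in the order $\pi$. A job starts as soon as its slot has begun and its predecessor has finished. Let $W_i\geq 0$ be the time by which job $i$ overruns the end of its slot, and let $I_i\geq 0$ be the time by which it finishes early. At most one of the two is positive. If $i^-$ is the predecessor of $i$, with $W_{i^-}=0$ for the first job, then
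$$W_i-I_i=W_{i^-}+p_i-a_i. \tag{1}$$
The cost of the schedule in scenario $P$ is $F(\pi,a,P)=\sum_i(o_iW_i+uI_i)$.

Let $\Theta_i$ be the total overage rate of job $i$ and all jobs after it in $\pi$. By [13, Theorem 5], the optimal deterministic cost is
$$D:=\min_{\pi,a}\max_P F(\pi,a,P)=\min_\pi\sum_i\Delta_i\frac{u\Theta_i}{u+\Theta_i}. \tag{2}$$

A *lottery* is a finitely supported distribution of schedules. Its cost is $\max_P\mathbb E\,F(\pi,a,P)$. We write $R$ for the infimum of this cost over all lotteries. Our main results are the following four theorems.

▶ **Theorem 1.** *Let $\mu$ be a distribution of orders. The minimum cost of a lottery whose order has distribution $\mu$ is*
$$\sum_i\Delta_i\max_{0\le q\le1}\mathbb E_\mu\min\{q\,\Theta_i,\;u(1-q)\}.$$
*It is attained by a lottery in which always $a_i\in\{\underline p_i,\overline p_i\}$.*

▶ **Theorem 2.** *The coin lottery of Definition 7 is computed by one sort and $O(n)$ arithmetic operations. Its cost $K$ satisfies $K\le D$, and $K<D$ if $n\ge2$.*

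For the next theorem, let $\delta=\max_i o_i/u$ and
$$c^*=\max_{X>0}\frac{X+X^2/2-\ln(1+X+X^2/2)}{X^2/2}\approx1.1957 .$$

▶ **Theorem 3.** *Every instance satisfies*
$$D\le\tfrac43R,\qquad D\le c^*(1+\delta/2)^2R,\qquad K\le(1+\delta)R.$$
*There is a sequence of instances with $\delta\to0$ and $D/R\to c^*$.*

▶ **Theorem 4.** *For rational input, computing $R$ is NP-hard, and there is an FPTAS for finding an optimal lottery. If all overage rates are equal, an optimal lottery can be computed with $O(n\log n)$ arithmetic operations.*

By scaling the rates we assume $u=1$, except in the hardness proof. We write $\mathbb E[Y;\mathcal A]$ for the expectation of $Y$ times the indicator of the event $\mathcal A$.

We repeatedly use summation by parts. If $c_i>0$ and $\Delta_1/c_1\ge\dots\ge\Delta_n/c_n$, then for all real numbers $\xi_i$,
$$\sum_i\Delta_i\xi_i=\sum_{m=1}^n\rho_m\sum_{i\le m}c_i\xi_i, \tag{3}$$
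where $\rho_m=\Delta_m/c_m-\Delta_{m+1}/c_{m+1}\ge0$ for $m<n$, and $\rho_n=\Delta_n/c_n>0$.

## 3 Lotteries with a Given Distribution of Orders

Call job $i$ *tight* if $a_i=\underline p_i$, and *padded* if $a_i=\overline p_i$. A tight job never finishes early, and a padded job never adds to a delay. We call a lottery *balanced* if every job is always tight or padded, and
$$y_i:=\Pr[i\text{ padded}]=\mathbb E[\Theta_i;\ i\text{ tight}]\qquad\text{for all }i.$$
In such a lottery, the expected charge to a job does not depend on its processing time, as the next proof shows.

▶ **Lemma 5.** *A lottery in which every job is always tight or padded costs at most*
$$\sum_i\Delta_i\max\{\Pr[i\text{ padded}],\ \mathbb E[\Theta_i;\ i\text{ tight}]\}.$$
*A balanced lottery costs exactly $\sum_i\Delta_iy_i$.*

**Proof.** By (1), $I_i\le(a_i-p_i)^+$ and $W_i\le W_{i^-}+(p_i-a_i)^+$. Hence
$$F(\pi,a,P)\le\sum_i\big((a_i-p_i)^++\Theta_i(p_i-a_i)^+\big).$$
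Write $p_i=\underline p_i+t_i\Delta_i$ with $t_i\in[0,1]$. The expectation of the $i$-th term is
$$\Delta_i\big((1-t_i)\Pr[i\text{ padded}]+t_i\,\mathbb E[\Theta_i;\ i\text{ tight}]\big),$$
which gives the upper bound. If all jobs take minimum time, the expected cost is $\sum_i\Delta_i\Pr[i\text{ padded}]$. This gives the second claim. ◀

For the lower bound we use one family of random scenarios against all orders. Given $q\in[0,1]^n$, draw $U$ uniformly from $[0,1]$. The scenario $P^q$ has $p_i=\overline p_i$ if $U\le q_i$, and $p_i=\underline p_i$ otherwise.

▶ **Lemma 6.** *For every schedule $(\pi,a)$ and every $q\in[0,1]^n$,*
$$\mathbb E\,F(\pi,a,P^q)\ge\sum_i\Delta_i\min\{q_i\Theta_i,\;1-q_i\}.$$

**Proof.** Number the jobs in the order $\pi$. Put $\lambda_i=\Theta_i$ if $U\le1/(1+\Theta_i)$, and $\lambda_i=-1$ otherwise. Let $\lambda_{n+1}=\Theta_{n+1}=0$. Then $\mathbb E\lambda_i=0$ and $\lambda_i\ge-1$.

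We claim that $\lambda_i-\lambda_{i+1}\le o_i$. If $\lambda_i=-1$, this is clear. Otherwise $\lambda_i=\Theta_i$ and $\lambda_{i+1}=\Theta_{i+1}$, because the $\Theta_i$ decrease, and equality holds. By (1), therefore,
$$\sum_i\lambda_i(p_i-a_i)=\sum_i\big((\lambda_i-\lambda_{i+1})W_i-\lambda_iI_i\big)\le F(\pi,a,P^q).$$
Since $\mathbb E\lambda_i=0$, the $i$-th term on the left has expectation $\Delta_i\,\mathbb E[\lambda_i;\,U\le q_i]$. This equals $\Delta_iq_i\Theta_i$ if $q_i\le1/(1+\Theta_i)$, and $\Delta_i(1-q_i)$ otherwise. ◀

**Proof of Theorem 1.** The cost of a lottery is at least its expected cost against an independent scenario $P^q$. Averaging Lemma 6 over the lottery and maximizing over each $q_i$ separately gives the lower bound.

For the upper bound, fix a job $i$. Start with $i$ always padded, and continuously transfer probability mass from padded to tight in increasing order of $\Theta_i$. The difference $\Pr[i\text{ padded}]-\mathbb E[\Theta_i;\ i\text{ tight}]$ moves continuously from $1$ to $-\mathbb E\Theta_i<0$. Stop when it vanishes. There is then a threshold $\tau_i$ such that $i$ is tight if $\Theta_i<\tau_i$ and padded if $\Theta_i>\tau_i$, with a coin deciding in case of equality.

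Doing this for every job gives a balanced lottery, and
$$\mathbb E\min\{\Theta_i,\tau_i\}=\mathbb E[\Theta_i;\ i\text{ tight}]+\tau_i\Pr[i\text{ padded}]=(1+\tau_i)y_i.$$
For $q=1/(1+\tau_i)$, this reads $y_i=\mathbb E\min\{q\Theta_i,1-q\}$. By Lemma 5, the lower bound is attained. ◀

If $\mu$ is concentrated on one order, the formula becomes $\sum_i\Delta_i\Theta_i/(1+\Theta_i)$. Thus randomizing the slots alone does not help. The formula is also continuous in $\mu$, so *there is an optimal lottery that is balanced*.

## 4 A Lottery That Beats Every Order

We now build a balanced lottery from the end of the day backwards. Each job is tight with the probability that balances it against the expected overage rate of the jobs behind it. Let $w_i=o_i(1+o_i)$.

▶ **Definition 7.** Number the jobs so that $\Delta_1/w_1\ge\dots\ge\Delta_n/w_n$. Set $z_0=1$ and
$$x_k=\frac1{z_{k-1}+o_k},\qquad z_k=z_{k-1}+o_kx_k\qquad(k=1,\dots,n).$$
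In the *coin lottery*, each job $k$ is independently tight with probability $x_k$, and padded otherwise. The padded jobs go first, in any order. The tight jobs follow in decreasing order of index.

By independence,
$$\mathbb E[\Theta_k;\ k\text{ tight}]=x_k\Big(o_k+\sum_{j<k}o_jx_j\Big)=x_k(o_k+z_{k-1}-1)=1-x_k. \tag{4}$$
The lottery is therefore balanced, and $K=\sum_k\Delta_k(1-x_k)$. In view of (2), we have to show that $\sum_k\Delta_kx_k\ge\sum_k\Delta_k/(1+\Theta_k)$ for every order $\pi$, however different it is from the sorting order.

To do so, we let the recursion start at an arbitrary value. Put $h_o(t)=t+o/(t+o)$. For a list $\sigma$ of jobs with rates $o_1,\dots,o_m$ and for $z\ge1$, define
$$V(\sigma,z)=\sum_{k=1}^m\frac{w_k}{z_{k-1}+o_k},\qquad\text{where }z_0=z,\quad z_k=h_{o_k}(z_{k-1}).$$
We need two monotonicity properties on $t\ge1$:
$$h_o'(t)=1-\frac{o}{(t+o)^2}>0,\qquad \frac{d}{dt}\big(h_o(t)^2-t^2\big)=\frac{2o^2(t+o-1)}{(t+o)^3}>0. \tag{5}$$
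The first implies that every term of $V(\sigma,z)$ is strictly decreasing in $z$.

The next lemma is the heart of the proof. It says that we cannot gain by removing any one job from the lottery and placing it deterministically at the end of the day.

▶ **Lemma 8.** *Let $\sigma'$ be obtained from $\sigma$ by deleting any one job, and let $b$ be the rate of that job. For every $z\ge1$,*
$$V(\sigma,z)\ge\frac{b(1+b)}{z+b}+V(\sigma',z+b).$$
*The inequality is strict if $\sigma$ has at least two jobs.*

**Proof.** Suppose $j$ jobs precede the deleted job in the list. Let $z_0,\dots,z_j$ and $z'_0,\dots,z'_j$ be the values of the recursion on these jobs, started at $z$ and at $z+b$, respectively. Put
$$Z(t)=\sqrt{t^2+2zb+b^2}.$$
We have $z'_0=Z(z_0)$. By (5), $z_k'>z_k$ and the difference $z_k'^2-z_k^2$ does not decrease with $k$. Hence
$$z'_k\ge Z(z_k)\qquad(0\le k\le j). \tag{6}$$
We compare the two sides of the claim in three parts.

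*Jobs after the deleted job.* We have
$$h_b(z_j)^2-z_j^2=\frac{2z_jb}{z_j+b}+\frac{b^2}{(z_j+b)^2}<2b+b^2\le2zb+b^2.$$
So $h_b(z_j)<z'_j$ by (6), and each later job contributes strictly more to $V(\sigma,z)$ than to $V(\sigma',z+b)$.

*Jobs before the deleted job.* Let $k\le j$, and abbreviate $t=z_{k-1}$, $t'=z'_{k-1}$ and $o=o_k$. Job $k$ contributes more to the left side than to the right side, by the amount
$$\frac{o(1+o)}{t+o}-\frac{o(1+o)}{t'+o}=(z_k-z_{k-1})\frac{(1+o)(t'-t)}{t'+o}\ge(z_k-z_{k-1})\Big(1-\frac{t}{Z(t)}\Big).$$
Here we used $(1+o)/(t'+o)\ge1/t'$ and (6). The function $Z$ is convex with derivative $t/Z(t)$. So the last expression is at least $(z_k-z_{k-1})-(Z(z_k)-Z(z_{k-1}))$. Summing over $k\le j$, the total surplus is at least
$$g:=z_j+b-Z(z_j)=\frac{2b(z_j-z)}{z_j+b+Z(z_j)}\ge0.$$

*The deleted job.* Its contribution to the left side falls short of $b(1+b)/(z+b)$ by
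$$\frac{b(1+b)}{z+b}-\frac{b(1+b)}{z_j+b}=\frac{1+b}{z+b}\cdot\frac{b(z_j-z)}{z_j+b}\le\frac{b(z_j-z)}{z_j+b}=g-\frac{g^2}{2(z_j+b)}. \tag{7}$$

The surplus covers this shortfall. If $j\ge1$, then $g>0$ and the inequality is strict. If $j=0$ and $\sigma$ has a second job, strictness follows from the first part. ◀

**Proof of Theorem 2.** Fix an order $\pi$ and $m\le n$. Start with the list $(1,\dots,m)$ and $z=1$. Apply Lemma 8 repeatedly, always deleting the remaining job that comes last in $\pi$. When job $k$ is deleted, the current value of $z+b$ is at most $1+\Theta_k$. Therefore
$$\sum_{k\le m}w_kx_k=V((1,\dots,m),1)\ge\sum_{k\le m}\frac{w_k}{1+\Theta_k},$$
with strict inequality if $m\ge2$. By (3) with $c_k=w_k$, we get $\sum_k\Delta_kx_k\ge\sum_k\Delta_k/(1+\Theta_k)$, strictly if $n\ge2$. Taking $\pi$ optimal in (2) proves the theorem. ◀

▶ **Remark 9.** The exact probabilities can have long binary encodings, but polynomially many bits suffice to beat $D$ when $n\ge2$. Round each $x_k$ down to a multiple of $\eta$, and use the rounded value to update $z_k$. By (5), the new $z_k$ are at most the exact ones, so each $x_k$ drops by at most $\eta$. The left side of (4) remains at most $1-x_k$. By Lemma 5, the new cost is at most $K+\eta\sum_k\Delta_k$.

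To bound $D-K$, let $T=\sum_io_i$ and $\varphi=\min_io_i/(1+o_i)$. Consider the first application of Lemma 8 for $m=n$. If $j\ge1$, then $g\ge\varphi^2/(1+T)$, so (7) leaves a slack of at least $\varphi^4/(2(1+T)^3)$. If $j=0$, the second job alone gives a slack of at least $\varphi^3/(1+T)^2$. In both cases $D-K\ge\rho_n\varphi^4/(2(1+T)^3)$.

## 5 The Value of Randomization

Fix an optimal lottery that is balanced, so that $R=\sum_i\Delta_iy_i$. In this section, $x_i=1-y_i$ is the probability that job $i$ is tight in this lottery. Balance implies $x_i>0$. Let $v_i=o_i(1+o_i/2)$. For a non-empty set $S$ of jobs, define
$$T=\sum_{i\in S}o_i,\quad Q=\sum_{i\in S}o_i^2,\quad X=\sum_{i\in S}o_ix_i,\quad H=\frac12\sum_{i\in S}o_i^2x_i,\quad r=T-X-H.$$

▶ **Lemma 10.** *We have $\sum_{i\in S}v_iy_i=Q/2+r$. Moreover, $r\ge X^2/2$ and $Q\ge2H+4H^2/X$.*

**Proof.** The identity follows from $y_i=1-x_i$. Let $A$ be the random set of tight jobs in $S$. In every order,
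$$\sum_{i\in A}o_i\Theta_i\ge\frac12\Big(\sum_{i\in A}o_i\Big)^2+\frac12\sum_{i\in A}o_i^2,$$
since each pair of jobs in $A$ contributes its product to the left side (cf. [14]). Taking expectations and using balance and Jensen's inequality gives $T-X=\sum_{i\in S}o_iy_i\ge X^2/2+H$.

Next, $\Theta_i\ge o_i$ implies $y_i\ge o_ix_i$, that is, $x_i(1+o_i)\le1$. Hence $Q\ge2H+\sum_{i\in S}o_i^3x_i$. The last sum is at least $(2H)^2/X$ by the Cauchy–Schwarz inequality. ◀

The factor $4/3$ comes from the following elementary estimate.

▶ **Lemma 11.** *Let $X>0$, $H\ge0$ and $B=1+X+X^2/2$. Then*
$$X+H-\ln(B+H)\le\frac13\Big(\frac{X^2}2+H+\frac{2H^2}X\Big).$$

**Proof.** Since $B/X\ge1+\sqrt2>12/5$, the derivative of $X-\ln B$ is $X^2/(2B)\le5X/24$. Thus $X-\ln B\le5X^2/48$. Since $B^2\ge4X$, we also have
$$\ln(1+H/B)\ge\frac HB-\frac{H^2}{2B^2}\ge\frac HB-\frac{H^2}{8X}.$$
The right side of the claim minus the left side is therefore at least
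$$\frac{X^2}{16}+\frac{H^2}{2X}-H\Big(\frac23-\frac1B\Big)\ge H\Big(\sqrt{X/8}+\frac1B-\frac23\Big),$$
where the last step is the inequality of arithmetic and geometric means.

It remains to show that $\sqrt{X/8}+1/B\ge2/3$. This is clear for $X\ge32/9$. The function $1/B$ is convex on $X\ge0$, so it lies above its tangents at $X=1$ and $X=2$. These are $(18-8X)/25$ and $(11-3X)/25$. Use the first on $[0,1]$ and the second on $[1,32/9]$. Adding $\sqrt{X/8}$ gives a concave function on each interval. Its endpoint values are $0.72$ and $0.753\ldots$ on the first interval, and $0.673\ldots$ and $0.68$ on the second. All four exceed $2/3$. ◀

**Proof of Theorem 3.** *Upper bounds on $D$.* Number the jobs so that $\Delta_i/v_i$ is non-increasing. Consider the deterministic order $n,n-1,\dots,1$, in which $\Theta_i=o_1+\dots+o_i$. Put $\Theta_0=0$. The trapezoid bound for the convex function $1/(1+t)$ gives
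$$\ln\frac{1+\Theta_i}{1+\Theta_{i-1}}\le\frac{o_i}{1+\Theta_i}\Big(1+\frac{o_i}{2(1+\Theta_{i-1})}\Big)\le\frac{v_i}{1+\Theta_i}.$$
For every prefix $S=\{1,\dots,m\}$, it follows that
$$D_S:=\sum_{i\in S}v_i\frac{\Theta_i}{1+\Theta_i}\le\frac Q2+T-\ln(1+T). \tag{8}$$
By (2), (3) and Lemma 10, it suffices to compare $D_S$ with $Q/2+r$.

Substituting $T=X+H+r$ into (8) and using Lemmas 10 and 11, we obtain
$$D_S\le\frac Q2+r+\big(X+H-\ln(B+H)\big)\le\frac43\Big(\frac Q2+r\Big).$$
This proves $D\le\frac43R$.

Now let $\beta=1+\delta/2$ and $\xi=\beta\sqrt{2r}$. Since $H\le\delta X/2$ and $X\le\sqrt{2r}$, we have $T\le r+\beta X\le\xi+\xi^2/2$. The function $T-\ln(1+T)$ is increasing, so the definition of $c^*$ gives
$$T-\ln(1+T)\le c^*\xi^2/2=c^*\beta^2r.$$
By (8), $D_S\le c^*\beta^2(Q/2+r)$. This proves the second bound.

*Upper bound on $K$.* Number the jobs as in Definition 7, and let $S$ be a prefix. Write $\hat x_i$ for the probabilities of the coin lottery, and put $\hat X=\sum_{i\in S}o_i\hat x_i$. Multiplying (4) by the overage rates and summing over $S$ gives
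$$T-\hat X=\frac{\hat X^2}2+\sum_{i\in S}o_i^2\Big(\hat x_i-\frac{\hat x_i^2}2\Big)\le\frac{\hat X^2}2+\frac Q2. \tag{9}$$
If $\hat X\le X$, the right side is at most $r+Q/2$. If $\hat X>X$, then $T-\hat X<r+H\le r+Q/2$. In either case,
$$\sum_{i\in S}w_i(1-\hat x_i)\le(1+\delta)(T-\hat X)\le(1+\delta)\sum_{i\in S}v_iy_i\le(1+\delta)\sum_{i\in S}w_iy_i.$$
Now (3) gives $K\le(1+\delta)R$.

*Tightness.* Let $X^*\approx2.2$ attain the maximum defining $c^*$, and put $T=X^*+(X^*)^2/2$. Take $n$ identical jobs with $o_i=\Delta_i=T/n$, and let $n\to\infty$. Then (2) is a Riemann sum, and $D\to T-\ln(1+T)$. For the set of all jobs we have $Q\to0$. So (9) gives $\hat X\to X^*$ and $K=T-\hat X\to(X^*)^2/2$. Hence $D/R\ge D/K\to c^*$, and the second bound shows that $D/R\to c^*$. ◀

## 6 Computing an Optimal Lottery

Let $\omega$ be an ordered subset of the jobs. It defines a schedule in which the jobs outside $\omega$ are padded and go first, and the jobs of $\omega$ are tight and follow in reverse order. For $i\in\omega$, the value $\Theta_i$ is then the completion time $C_i(\omega)$ of $i$ when $\omega$ is run on a single machine with processing times $o_j$. For $q\in[0,1]^n$, define
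$$G_q(\omega)=\sum_{i\in\omega}\Delta_iq_i\,C_i(\omega)+\sum_{i\notin\omega}\Delta_i(1-q_i).$$
Minimizing $G_q$ is the problem of *scheduling with rejection*: minimize the weighted completion time of the accepted jobs plus the penalties of the rejected ones.

▶ **Lemma 12.** *With $\nu$ ranging over distributions of ordered subsets,*
$$R=\min_\nu\max_{q\in[0,1]^n}\mathbb E_\nu\,G_q(\omega)=\max_{q\in[0,1]^n}\min_\omega G_q(\omega).$$

**Proof.** The second equality is the minimax theorem. For fixed $\nu$, the maximum over $q$ is exactly the bound of Lemma 5. So $R$ is at most the common value.

Conversely, fix $q$ and a schedule $(\pi,a)$. Let $\omega$ list the jobs with $q_i\Theta_i\le1-q_i$ in the reverse of the order $\pi$. Then $C_i(\omega)\le\Theta_i$ for $i\in\omega$, and Lemma 6 gives $\mathbb E\,F(\pi,a,P^q)\ge G_q(\omega)$. Thus every lottery costs at least $\min_\omega G_q(\omega)$. ◀

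The proof also interprets $R$ without lotteries. It is the largest optimal expected cost that a scheduler can face who *knows* the joint distribution of the processing times, and some $P^q$ attains it.

▶ **Lemma 13.** *There is an FPTAS for finding an optimal lottery.*

**Proof.** Engels et al. [3] give an FPTAS for single-machine scheduling with rejection under the weighted completion time objective. Thus, for rational $q$, we can find $\omega$ with $G_q(\omega)\le(1+\epsilon)\min_{\omega'}G_q(\omega')$ in time polynomial in the input size and $1/\epsilon$. We use this as an approximate separation oracle, as in [1, 7].

Given a target $\gamma$, run the ellipsoid method on
$$\{q\in[0,1]^n:\ G_q(\omega)\ge\gamma\text{ for all }\omega\}.$$
At a query point in the cube, call the oracle. If the returned $\omega$ has $G_q(\omega)<\gamma$, use its constraint as a cut. Otherwise stop, since Lemma 12 then certifies $R\ge\gamma/(1+\epsilon)$.

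If the run never stops in this way, it produces polynomially many constraints that have no common solution in the cube. By the minimax theorem, some distribution $\nu$ on the corresponding ordered subsets has $\max_q\mathbb E_\nu G_q<\gamma$. A linear program of polynomial size finds such a $\nu$, which costs less than $\gamma$ by Lemma 5.

Let $\gamma_0=\sum_i\Delta_io_i/(1+o_i)$. By Lemma 6 and (2), $\gamma_0\le R\le\sum_i\Delta_i$. Try $\gamma=(1+\epsilon)^k\gamma_0$ for $k=0,1,\dots$ until a lottery is found. This takes polynomially many rounds, and cannot happen for $k=0$. The certificate from the preceding round shows that the lottery costs at most $(1+\epsilon)^2R$. ◀

▶ **Lemma 14.** *Deciding whether $R$ is at most a given rational number is NP-hard.*

**Proof.** We reduce from Partition. Given positive integers with sum $2s$, create one *small* job for each, with that integer as its overage rate. Add two *large* jobs with rate $b=3s$. Put $X=4s$, so that the total rate is $2X$, and let $Q=\sum_io_i^2$. Define
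$$u=\frac X2+\frac Q{4X},\qquad\Delta_i=o_i\Big(u+X+\frac{o_i}2\Big),\qquad\Gamma=\frac u2\sum_i\Delta_i=u\Big(\frac Q2+\frac{3X^2}2\Big),$$
and give job $i$ the interval $[0,\Delta_i]$. We show that $R\le\Gamma$ if and only if the integers can be split into two sets of sum $s$.

Suppose they cannot. Apply Lemma 6 with $q_i=uo_i/\Delta_i$, restoring the factor $u$. Every schedule has expected cost at least
$$\sum_i\Delta_i\min\{q_i\Theta_i,u(1-q_i)\}=u\Big(\frac Q2+\sum_io_i\min\Big\{\Theta_i-\frac{o_i}2,\,X\Big\}\Big).$$
The intervals $[\Theta_i-o_i,\Theta_i]$ partition $[0,2X]$. By concavity, the last sum is at least $\int_0^{2X}\min\{t,X\}\,dt=3X^2/2$, with equality only if $\Theta_i=X$ for some $i$. But a set of jobs with total rate $4s$ consists of one large job and small jobs of total rate $s$. So the inequality is strict for each of the finitely many orders, and $R>\Gamma$.

Now let $A_1,A_2$ be a partition of the small jobs into sets of total rate $s$. It suffices to construct a random ordered subset $\omega$ with
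$$\Pr[i\in\omega]=\tfrac12\qquad\text{and}\qquad\mathbb E[C_i(\omega)\mid i\in\omega]=u\qquad\text{for all }i.$$
The resulting lottery is balanced after scaling, and costs $\Gamma$ by Lemma 5.

Choose $h\in\{1,2\}$ and one of the two large jobs, uniformly and independently. Arrange the jobs of $A_h$ as arcs of lengths $o_i$ on a circle. Pick a uniform point on the circle, and list the jobs cyclically, starting with the job that contains the point. The completion time of job $i$ within this block is the distance from the start of the first job to the point, plus the distance from the point to the end of $i$. Its expectation is
$$\theta_h=\frac1{2s}\sum_{j\in A_h}o_j^2+\frac s2\ \in\Big[\frac s2,\,s\Big],$$
which does not depend on $i$.

The definition of $u$ gives $u=b+(\theta_1+\theta_2)/8$. Hence $\alpha_h:=(u-\theta_h)/b$ lies in $[0,1]$. Place the large job before the block with probability $\alpha_h$, and after it otherwise. Each small job now has conditional expected completion time $\theta_h+\alpha_hb=u$. For each large job, this expectation is
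$$b+s\Big(1-\frac{\alpha_1+\alpha_2}2\Big)=4s-\frac{u-4(u-b)}3=u.\qquad ◀$$

Finally, suppose that all overage rates equal $o$, and return to $u=1$. Here the independent coins should be replaced by systematic sampling [9], which keeps the number of tight jobs in each prefix as nearly constant as possible. Let $\psi$ be the convex piecewise linear function with $\psi(j)=j(j+1)/2$ at the integers $j\ge0$. For $k=0,\dots,n$, define $m_k\geq 0$ by
$$m_k+o\,\psi(m_k)=k.$$

▶ **Lemma 15.** *Let $o_i=o$ for all $i$, and let $\Delta_1\ge\dots\ge\Delta_n$. Draw $U$ uniformly from $[0,1)$. Make job $k$ tight if $\lfloor m_k+U\rfloor>\lfloor m_{k-1}+U\rfloor$, and padded otherwise. Schedule the padded jobs first and the tight jobs in decreasing order of index. This lottery is optimal, and*
$$R=\sum_k\Delta_k(1-m_k+m_{k-1}).$$

**Proof.** Since $m_0=0$ and $0<m_k-m_{k-1}<1$, the number of tight jobs among $1,\dots,k$ is $J_k=\lfloor m_k+U\rfloor$. It has mean $m_k$ and takes at most two consecutive values, so $\mathbb E\psi(J_k)=\psi(m_k)$. If job $k$ is tight, then $\Theta_k=oJ_k=o(\psi(J_k)-\psi(J_{k-1}))$. If it is padded, then $J_k=J_{k-1}$. Hence
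$$\mathbb E[\Theta_k;\ k\text{ tight}]=o\big(\psi(m_k)-\psi(m_{k-1})\big)=1-(m_k-m_{k-1}).$$
The lottery is therefore balanced, with $\sum_{i\le k}y_i=k-m_k$.

Consider any other balanced lottery. Let $J$ be its number of tight jobs among $1,\dots,k$, and put $m=\mathbb EJ$. The values $\Theta_i$ of these jobs are distinct positive multiples of $o$, so
$$k-m=\sum_{i\le k}y_i\ge o\,\mathbb E\psi(J)\ge o\,\psi(m).$$
Thus $m\le m_k$, and $\sum_{i\le k}y_i\ge k-m_k$. Optimality follows from (3) with $c_i=1$. ◀

For example, ten jobs with $\Delta_i=u=1$ and $o_i=1/2$ have $D\approx6.79$ and $R=40/7\approx5.71$.

**Proof of Theorem 4.** Combine Lemmas 13, 14 and 15. The numbers $m_k$ are found in one pass over the linear pieces of $\psi$. ◀

We have not determined the supremum of $D/R$ over all instances; Theorem 3 places it between $c^*$ and $4/3$. It also remains open whether an equally simple lottery can beat every deterministic schedule when the underage rates depend on the job.

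## References

1. R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20:343–352, 2002.
2. E. Delage and A. Saif. The value of randomized solutions in mixed-integer distributionally robust optimization problems. *INFORMS Journal on Computing*, 34:333–353, 2022.
3. D. W. Engels, D. R. Karger, S. G. Kolliopoulos, S. Sengupta, R. N. Uma, and J. Wein. Techniques for scheduling with rejection. *Journal of Algorithms*, 49:175–191, 2003.
4. S. Gmeiner and A. S. Schulz. Block stacking, airplane refueling, and robust appointment scheduling. arXiv:2602.11366, 2026.
5. T. Harks. NP-completeness of the airplane refueling problem. arXiv:2612.10978, 2026.
6. W. Höhn and T. Jacobs. On the performance of Smith's rule in single-machine scheduling with nonlinear cost. In *LATIN*, pages 482–493, 2012.
7. K. Jansen. Approximate strong separation with application in fractional graph coloring and preemptive scheduling. *Theoretical Computer Science*, 302:239–256, 2003.
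8. Y. Kawase and H. Sumita. Randomized strategies for robust combinatorial optimization. In *AAAI*, 2019.
9. W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354, 1949.
10. H.-Y. Mak, Y. Rong, and J. Zhang. Appointment scheduling with limited distributional information. *Management Science*, 61:316–334, 2015.
11. A. Mastin, P. Jaillet, and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. In *ISAAC*, 2015.
12. N. Megow and J. Verschae. Dual techniques for scheduling on a machine with varying speed. In *ICALP*, pages 745–756, 2013.
13. S. Mittal, A. S. Schulz, and S. Stiller. Robust appointment scheduling. In *APPROX/RANDOM*, pages 356–370, 2014.
14. M. Queyranne. Structure of a simple scheduling polyhedron. *Mathematical Programming*, 58:263–285, 1993.
15. A. S. Schulz and R. Udwani. Robust appointment scheduling with heterogeneous costs. In *APPROX/RANDOM*, pages 25:1–25:17, 2019. Also arXiv:2611.01478.
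16. S. Stiller and A. Wiese. Increasing speed scheduling and flow scheduling. In *ISAAC*, pages 279–290, 2010.
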